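\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{ASPEN Revisited: A Short Proof of Almost Sure Convergence for an
Additional Sampling Penalty Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorem for ASPEN, the additional
sampling penalty method of Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and
Vu\v{c}i\'cevi\'c. The theorem says that a bounded sequence of iterates almost
surely has an accumulation point which is a KKT point if the constraint
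gradients are linearly independent there. In the mini-batch phase we measure
progress by the objective alone and scale the penalty gradient by the size of
the multiplier estimate. The increments of the penalty parameter then never
have to be estimated. The proof needs no Lipschitz constants, no global lower
bounds and no summability of the tolerances. It also bypasses a step of the
original analysis which, as an example shows, is false in general.
\end{abstract}

\section{Introduction}\label{sec1}

The subject of this note is the finite-sum problem
\begin{equation}\label{problem}
\min_x f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\text{subject to}\quad h(x)=0,
\end{equation}
with continuously differentiable and possibly nonconvex $f_i:\R^n\to\R$ and
$h:\R^n\to\R^m$.

Additional sampling methods compute a step from one subsample and check it on a
second, independent one. A failed check discards the step and enlarges the
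sample. Such methods were developed for unconstrained problems
\cite{LSOS,trust,spectral} and for linear equality constraints \cite{IPAS}. In
\cite{ASPEN}, Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c
combined this technique with a quadratic penalty to obtain the method ASPEN for
\eqref{problem}. Their main result \cite[Theorem 3.6]{ASPEN} asserts that
bounded iterates almost surely have an accumulation point which is a KKT point
if the linear independence constraint qualification (LICQ) holds there. They
assume that the $f_i$ are bounded from below, that the $f_i$ and $\|h\|^2$ have
Lipschitz gradients, and that the line search tolerances are summable.

The only earlier proof known to us is the one in \cite{ASPEN}, which passes
through two lemmas and three intermediate theorems. For runs that never reach
the full sample, it sums a descent inequality for the penalty function, takes
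conditional expectations, and deduces from Markov's inequality and the
Borel--Cantelli lemma that the penalty gradient vanishes. It then makes separate
limit arguments for bounded and unbounded penalty parameters $\mu_k$, the second
by a matrix formula for the multipliers. The summation omits the terms
$\frac12(\mu_{k+1}-\mu_k)\|h(x_{k+1})\|^2$, and the penalty gradient in fact
need not vanish (Example \ref{example}). Other single-loop methods with growing
penalty parameters are analyzed in \cite{AW,CGR}, for prescribed parameter
sequences and under a regularity condition on the constraints.

We avoid these terms by never comparing penalty functions with different
parameters. We discard the penalty at the new iterate, and observe that the
penalty at the old iterate is negligible on the scale set by the multiplier
estimate. This gives inequality \eqref{key}, which forces $f$ itself to decrease
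by a fixed amount as long as a scaled residual stays away from zero.

The remaining ingredients are known. Normalizing penalty multipliers to reach a
condition of Fritz John type is McShane's device \cite{McShane}; see also
\cite{BO}. Residuals scaled by the multiplier serve as stopping criteria for
augmented Lagrangian methods in \cite{AHSSS,BHM}. Our Lemma \ref{lemma1} is
\cite[Lemma 3.2]{ASPEN}, whose idea comes from \cite{trust,spectral}; we reprove
it by counting rejections. For runs that reach the full sample we use the
classical Armijo argument, as in \cite[Theorem 3.5]{ASPEN}, with uniform
continuity in place of a Lipschitz constant.

The contributions of this note are the following:
\begin{itemize}
\item[-] a self-contained proof of the main theorem of \cite{ASPEN}, made of two
short lemmas and one passage to the limit that serves all cases;
\item[-] weaker hypotheses, namely $C^1$ data and tolerances tending to zero;
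\item[-] a corrected form of the intermediate Theorems 3.3 and 3.4 of
\cite{ASPEN}, with an example showing that a correction is needed.
\end{itemize}

\textbf{Paper organization.} Section \ref{sec2} recalls the method, and Section
\ref{sec3} holds the entire proof. The corrected statements and the example are
in Section \ref{sec4}, on which the proof does not depend. Section \ref{sec5}
has closing remarks.

\textbf{Notation.} Norms are Euclidean, and ``a.s.'' means ``almost surely''.
The $m\times n$ Jacobian of $h$ is $J(x)$. LICQ holds at $x$, feasible or not,
if $J(x)$ has rank $m$. A KKT point is a point $x$ with $h(x)=0$ and
$\nabla f(x)+J(x)^T\lambda=0$ for some $\lambda\in\R^m$. Gradients are with
respect to $x$.

\section{The algorithm}\label{sec2}

For a nonempty set $\cS\subseteq\N:=\{1,\dots,N\}$ let
\[
F_{\cS}(x,\mu):=\frac1{|\cS|}\sum_{i\in\cS}f_i(x)+\frac\mu2\|h(x)\|^2,
\qquad F:=F_{\N}.
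\]
The input consists of $x_0\in\R^n$, a sample size $N_0\in\N$, constants
$\beta,\eta\in(0,1)$, $c,C,\mu_0>0$ and $\gamma>1$, and tolerances
$\epsilon_k>0$. The ranges of $\gamma$ and $\eta$ are implicit in \cite{ASPEN},
where $\gamma$ is the factor that increases the penalty and $\eta$ is the Armijo
constant.

\medskip
\noindent\textbf{Algorithm 1 (ASPEN \cite{ASPEN}).} For $k=0,1,2,\dots$:
\begin{enumerate}
\item Take any $\N_k\subseteq\N$ of size $N_k$ and put
$g_k=\nabla F_{\N_k}(x_k,\mu_k)$.
\item Form the candidate $\bar x_k=x_k-\alpha_kg_k$, where $\alpha_k$ is the
largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
\begin{equation}\label{armijo}
F_{\N_k}(x_k-\alpha g_k,\mu_k)\le
F_{\N_k}(x_k,\mu_k)-\eta\alpha\|g_k\|^2+\epsilon_k .
\end{equation}
\item If $N_k=N$, accept the candidate. Put $\mu_{k+1}=\gamma\mu_k$ if
$\|g_k\|<1/\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise.
\item If $N_k<N$, fix a size $1\le D_k\le N_k$. Conditionally on everything so
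far, draw $\D_k$ uniformly from the subsets of $\N$ of that size. Accept the
candidate if $\cS=\D_k$ passes the test
\begin{equation}\label{test}
F_{\cS}(\bar x_k,\mu_k)\le
F_{\cS}(x_k,\mu_k)-c\|\nabla F_{\cS}(x_k,\mu_k)\|^2+C\epsilon_k,
\end{equation}
and reject it otherwise. Put $\mu_{k+1}=\gamma\mu_k$ if
$\|h(x_k)\|>\epsilon_k$, and $\mu_{k+1}=\mu_k$ otherwise.
\item On acceptance put $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. On rejection put
$x_{k+1}=x_k$ and take any $N_{k+1}\in\{N_k+1,\dots,N\}$.
\end{enumerate}

The line search terminates because $\epsilon_k>0$. Following \cite{ASPEN}, we
call a run \emph{mini-batch} (MB) if $N_k<N$ for all $k$. Every other run has
$N_k=N$ for all large $k$ and is called \emph{full sample} (FS).

\section{Convergence analysis}\label{sec3}

We need only the following part of the hypotheses of \cite{ASPEN}.

\begin{assumption}\label{A1}
The functions $f_1,\dots,f_N$ and $h$ are of class $C^1$, and $\epsilon_k\to0$.
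\end{assumption}

Let $G_k:=\nabla F(x_k,\mu_k)=\nabla f(x_k)+\mu_kJ(x_k)^Th(x_k)$. Probability
enters only through the first lemma.

\begin{lemma}\label{lemma1}
A.s., if the run is MB, then for all large $k$
\begin{equation}\label{descent}
F(x_{k+1},\mu_k)\le F(x_k,\mu_k)-c\|G_k\|^2+C\epsilon_k .
\end{equation}
\end{lemma}

\begin{proof}
If all sets of size $D_k$ pass \eqref{test}, then so does $\N$, by averaging and
the convexity of $\|\cdot\|^2$. Let $B_k$ be the event that $N_k<N$ and $\N$
fails \eqref{test}. It is determined before $\D_k$ is drawn, and on it one of
the at most $2^N$ equally likely values of $\D_k$ causes a rejection. No run has
more than $N$ rejections, so
\[
\sum_k\Prob(B_k)\le2^N\sum_k\Prob(\bar x_k\text{ is rejected})\le2^NN .
\]
Thus a.s.\ only finitely many $B_k$ occur. In an MB run, \eqref{descent} holds
after the last $B_k$ and the last rejection.
\end{proof}

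Next we scale the two KKT residuals by the size of the multiplier estimate
$\mu_kh(x_k)$:
\[
w_k:=1+\mu_k\|h(x_k)\|,\qquad
r_k:=\frac{\|G_k\|}{w_k},\qquad
\theta_k:=\frac{\|h(x_k)\|}{w_k}.
\]
By definition,
\begin{equation}\label{bounds}
r_k\le\|G_k\|,\qquad \theta_k\le\min\{\|h(x_k)\|,\,1/\mu_k\}.
\end{equation}

\begin{lemma}\label{lemma2}
Let Assumption A\ref{A1} hold. A.s., if $\{x_k\}$ is bounded, then
$(r_k,\theta_k)\to(0,0)$ along a subsequence.
\end{lemma}

\begin{proof}
\emph{MB runs.} By Step 4, either $\mu_k\to\infty$ or
$\|h(x_k)\|\le\epsilon_k$ for all large $k$. So $\theta_k\to0$ by
\eqref{bounds}. In \eqref{descent}, drop the penalty term on the left and bound
the one on the right by
$\frac12\mu_k\|h(x_k)\|^2\le w_k\|h(x_k)\|=\theta_kw_k^2$. For all large $k$
this gives
\begin{equation}\label{key}
f(x_{k+1})\le f(x_k)-(c\,r_k^2-\theta_k)\,w_k^2+C\epsilon_k .
\end{equation}
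Suppose that $r_k\ge\delta>0$ for all large $k$. Since $w_k\ge1$ and
$\theta_k,\epsilon_k\to0$, the value $f(x_k)$ eventually falls by at least
$c\delta^2/2$ at every step. This is impossible for bounded $\{x_k\}$, so
$\liminf r_k=0$.

\emph{FS runs.} If $\mu_k$ is increased infinitely often, then Step 3 and
\eqref{bounds} give $r_k,\theta_k\le1/\mu_k\to0$ along the full sample
iterations with an increase, and we are done.

Otherwise $N_k=N$, $\mu_k=\mu$ and $\|g_k\|\ge1/\mu$ for all large $k$. For
these $k$ both $x_k$ and $g_k$ are bounded. As $\nabla F(\cdot,\mu)$ is
uniformly continuous on bounded sets, there is $a\in(0,1]$, independent of $k$,
with
\[
\|\nabla F(x_k-tg_k,\mu)-g_k\|\le(1-\eta)/\mu\le(1-\eta)\|g_k\|,
\qquad 0\le t\le a .
\]
By the mean value theorem every $\alpha\in(0,a]$ satisfies \eqref{armijo}. Hence
$\alpha_k\ge\beta a$ and
$F(x_{k+1},\mu)\le F(x_k,\mu)-\eta\beta a/\mu^2+\epsilon_k$ for all large $k$,
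which is again impossible for bounded $\{x_k\}$.
\end{proof}

The main result, which contains \cite[Theorem 3.6]{ASPEN}, now follows by
compactness.

\begin{theorem}\label{main}
Let Assumption A\ref{A1} hold. A.s., if the ASPEN iterates $\{x_k\}$ are
bounded, they have an accumulation point $x^*$ such that
\begin{equation}\label{FJ}
\tau\nabla f(x^*)+J(x^*)^T\lambda=0,\qquad \tau h(x^*)=0
\end{equation}
for some nonzero $(\tau,\lambda)\in\R\times\R^m$. If LICQ holds at $x^*$, then
$x^*$ is a KKT point of \eqref{problem}.
\end{theorem}

\begin{proof}
Refine the subsequence of Lemma \ref{lemma2} so that $x_k\to x^*$,
$1/w_k\to\tau$ and $\mu_kh(x_k)/w_k\to\lambda$. Then $\tau+\|\lambda\|=1$, and
the limits $G_k/w_k\to0$ and $h(x_k)/w_k\to0$ are the two equations in
\eqref{FJ}. If $\tau=0$, then $J(x^*)^T\lambda=0$ with $\lambda\ne0$, so LICQ
fails at $x^*$. If $\tau\ne0$, then $x^*$ is a KKT point with multiplier
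$\lambda/\tau$.
\end{proof}

\section{Complementary results}\label{sec4}

For bounded MB runs, Theorems 3.3 and 3.4 of \cite{ASPEN} claim that $G_k\to0$
and that each accumulation point satisfying LICQ is a KKT point. Inequality
\eqref{key} yields both conclusions when LICQ holds at \emph{all} accumulation
points. Regularity is used to absorb the penalty term, in the spirit of
\cite{AW}.

\begin{theorem}\label{all}
Let Assumption A\ref{A1} hold and let $\sum_k\epsilon_k<\infty$. A.s., if the
run is MB and bounded and LICQ holds at all its accumulation points, then
$\sum_k\|G_k\|^2<\infty$ and all these points are KKT points.
\end{theorem}

\begin{proof}
By \eqref{bounds}, $\theta_k\le\epsilon_k$ when $\mu_k$ is not increased, and
$\theta_k\le1/\mu_k$ when it is. Hence
$\sum_k\theta_k\le\sum_k\epsilon_k+\mu_0^{-1}\sum_{j\ge0}\gamma^{-j}<\infty$.

The positive numbers $w_k^{-2}+r_k^2$ are bounded away from zero, since
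otherwise the proof of Theorem \ref{main} would give an accumulation point with
$\tau=0$, where LICQ fails. Thus $w_k^2\le M(1+\|G_k\|^2)$ for some $M$
depending on the run, and \eqref{key} gives
\[
f(x_{k+1})\le f(x_k)-(c-M\theta_k)\|G_k\|^2+M\theta_k+C\epsilon_k
\]
for all large $k$. Eventually $M\theta_k\le c/2$, so summation yields
$\sum_k\|G_k\|^2<\infty$. Therefore $(r_k,\theta_k)\to(0,0)$ along the whole
sequence, and the proof of Theorem \ref{main} applies to every convergent
subsequence of $\{x_k\}$.
\end{proof}

Without the added hypothesis, both claims can fail.

\begin{example}\label{example}
Take $n=N=2$, $m=N_0=D_k=1$, $\mu_0=C=1$, $\gamma=9$, $c=\eta=\beta=1/2$ and
$\epsilon_k=9^{-k}$. Write $x=(u,v)$. Let $f_1=f_2=f$ be smooth and compactly
supported, with $f(x)=u$ for $\|x\|\le3$. Then $F_{\cS}=F$ for every $\cS$. Put
$z=(2,0)$ and, for $j\ge0$, put $t_j=1/(j+4)$, $d_j=t_j-t_{j+1}$ and
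\[
y_{3j}=(2+t_j,0),\qquad y_{3j+1}=(1+t_j,0),\qquad y_{3j+2}=(t_j,0).
\]
Fix a smooth $\varphi$ with $\varphi(x)=1$ for $\|x\|\le1/3$ and $\varphi(x)=0$
for $\|x\|\ge1/2$, and define
\begin{align*}
h(x)={}&v\,\varphi(x-z)
+\sum_{j\ge0}9^{-j}\varphi\Big(\frac{x-y_{3j+1}}{d_j}\Big)\\
&+\sum_{j\ge0}9^{-j}\Big(1+\frac{d_j-3}{9}(u-t_j)\Big)
\varphi\Big(\frac{x-y_{3j+2}}{d_j}\Big).
\end{align*}
The derivatives of order $p$ of the $j$th terms are uniformly
$O(9^{-j}d_j^{-p})$, which is summable in $j$. So $h$ is smooth and compactly
supported, and all hypotheses of \cite{ASPEN} on the data hold.

The points $y_{3j+1}$ and $y_{3j+2}$ lie at distance at least $d_j$ from every
other $y_k$, and at least $3/4$ from $z$. Hence only one term of $h$ contributes
near each $y_k$. With $\mu_k$ as in the first row, we obtain the following
values.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|l|c|c|c|}
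\hline
 & k=3j & k=3j+1 & k=3j+2\\
\hline
\mu_k & 9^{2j} & 9^{2j} & 9^{2j+1}\\
h(y_k) & 0 & 9^{-j} & 9^{-j}\\
J(y_k) & (0,1) & (0,0) & (9^{-j-1}(d_j-3),\,0)\\
\nabla F(y_k,\mu_k) & (1,0) & (1,0) & (d_j-2,\,0)\\
F(y_k,\mu_k) & 2+t_j & 3/2+t_j & 9/2+t_j\\
F(y_{k+1},\mu_k) & 3/2+t_j & 1/2+t_j & 2+t_{j+1}\\
\hline
\end{array}
\]
In each column $y_{k+1}=y_k-\nabla F(y_k,\mu_k)$, and $F(\cdot,\mu_k)$ decreases
by at least $\frac12\|\nabla F(y_k,\mu_k)\|^2$. So the unit step passes
\eqref{armijo} and \eqref{test}. The listed $\mu_k$ obey Step 4. By induction,
every run started at $y_0$ is MB and has $x_k=y_k$.

Thus the iterates are bounded, yet $\|G_k\|\ge1$ for all $k$. The accumulation
points are $(0,0)$, $(1,0)$ and $z$. By continuity $J$ vanishes at the first
two, and $J(z)=(0,1)$. Since $\nabla f=(1,0)$ at all three, none is a KKT point,
although LICQ holds at $z$.
\end{example}

The example also shows that Lemma \ref{lemma2} is false without the weights
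$w_k$, and that the proviso in Theorem \ref{main} cannot be relaxed to LICQ at
some accumulation point.

\section{Conclusions}\label{sec5}

The convergence theorem for ASPEN rests on two facts: a run has at most $N$
rejections, and a bounded sequence of function values cannot keep falling by a
fixed amount. Scaling by the multiplier estimate lets us apply the second fact
to $f$ while the penalty parameter changes. Since only $C^1$ data are needed,
the theorem now also covers the constraint $h(x)=\|x\|^2-1$ used in the
experiments of \cite{ASPEN}, for which the gradient of $\|h\|^2$ is not globally
Lipschitz. Boundedness of the iterates remains a hypothesis, as in the original
statement.

\end{document}
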